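# Critical Signal Propagation at Initialization with Local Normalizers: The Threshold Is Three Coordinates

Claude

*Autonomous unpublished manuscript*

## Abstract

At initialization, gradients grow as a power of depth in pre-LayerNorm transformers, and as a stretched exponential when LayerNorm is replaced by an elementwise tanh-like function. We determine how many coordinates a replacement must read to retain a power law. We consider Gaussian-initialized, single-head softmax transformers with a bounded, centered, nondegenerate normalizer that is the same in every layer and computes each output from $k$ inputs. A bound on the averaged partial Jacobian norm (APJN) that is polynomial in the depth $B$ and uniform in large width is attainable if and only if $k\ge3$. At infinite width, the least possible growth is $e^{\Theta(\sqrt B)}$ for $k=1$ and $e^{\Theta(\log^2B)}$ for $k=2$. For $k\ge3$ and a single token it is $\Theta(B^{(k-1)/(k-2)})$, and only normalizers asymptotic to RMSNorm on $k$ coordinates attain it. For grouped RMSNorm with $k\ge3$, we prove a power-law bound at every depth and every sufficiently large finite width, for any input Gram matrix with positive diagonal. Its exponent does not depend on the context length or on a common rescaling of the residual branches.

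## 1 Introduction

A network is called *critical* at initialization when its APJN grows at most polynomially with depth (Doshi et al., 2023). Pre-LayerNorm provides criticality without tuning, but it requires a reduction over the whole feature vector. Dynamic Tanh (DyT) and Dynamic erf (Derf) avoid the reduction by acting on each coordinate separately (Zhu et al., 2025; Chen et al., 2025).

Alekseev (2026) identified a cost of this substitution. In a mean-field theory with uniform attention and permutation-symmetric tokens, the APJN of a tanh-like transformer grows as $e^{\sqrt{B/\lambda}}$, as in the tanh residual networks of Yang and Schoenholz (2017). LayerNorm reads all $d$ coordinates and DyT reads one. How many does criticality require, and what is the best function of that many?

We show that the threshold is three, among bounded, centered, nondegenerate normalizers that do not change with the layer. Two coordinates give an intermediate, quasi-polynomial regime. From three coordinates on, minimizing single-token gradient growth forces the normalizer to approach RMSNorm.

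The threshold is that of Pólya's recurrence theorem. Each group of $k$ residual coordinates performs a random walk across layers, and a normalizer has a large derivative near the origin. Only for $k\ge3$ does the walk stay far enough from the origin.

The closest earlier result concerns batch normalization. In a mean-field theory without skip connections, Yang et al. (2019, Theorem 3.9) used a Gegenbauer expansion to show that a linear activation minimizes gradient explosion. The minimal rate is $(m-2)/(m-3)$ at batch size $m$. Our exponent is this constant at $m=k+1$, and our use of spherical harmonics follows their idea. Their maps are scale invariant by construction. A general normalizer can beat their constant at a given variance, so our lower bound must average over the variances visited by the network.

Large gradients from small groups in GroupNorm (Wu and He, 2018) were studied by Lubana et al. (2021) and Kim et al. (2023). Stollenwerk (2025) derived an elementwise counterpart of RMSNorm, which is the case $k=1$ of the family below. These works analyze particular layers, whereas our lower bounds cover a whole class. Our proofs do not assume uniform attention, token symmetry, or independent backward weights. Our main upper bound also lets the depth grow at fixed width.

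Section 2 defines the model and Section 3 states the results. All proofs are in the appendices.

## 2 Background and Setup

### 2.1 Transformer

There are $n$ tokens $h^l_s\in\mathbb R^d$ and $L=2B$ layers. With $x^l_s=\phi(h^l_s)$,

$$
h_s^{l+1}=h_s^l+\begin{cases}W_O^lW_V^l\sum_{t\in T_s}A^l_{st}\,x_t^l,& l\text{ even},\\ W_2^l\,\mathrm{ReLU}(W_1^lx_s^l),& l\text{ odd}.\end{cases}
$$

Attention is either bidirectional, $T_s=\{1,\dots,n\}$, or causal, $T_s=\{1,\dots,s\}$. The row $A_{s\cdot}$ is the softmax over $T_s$ of $z_{st}=(W_Qx_s)\cdot(W_Kx_t)/\sqrt d$. The MLP has hidden width $4d$. All weights are independent centered Gaussians, and the entries of $W_\bullet$ have variance $\sigma_\bullet^2$ divided by the fan-in. Put

$$
a=\tfrac12\sigma_1^2\sigma_2^2>0,\qquad a'=\sigma_O^2\sigma_V^2\ge0,\qquad \beta=\sigma_Q\sigma_K,\qquad \zeta=\frac a{a+a'} .
$$

We write $a_l=a$ for odd $l$ and $a_l=a'$ for even $l$.

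The input is a Gaussian linear embedding of fixed data. That is, the vectors $(h^0_{si})_{s\le n}$, $i\le d$, are independent $\mathcal N(0,\Sigma)$ and independent of the weights. Here $\Sigma$ is any positive semidefinite matrix with positive diagonal.

### 2.2 Local Normalizers

Let $Z$ be standard Gaussian in $\mathbb R^k$. For $f:\mathbb R^k\to\mathbb R$, define

$$
\tilde q(q)=\mathbb E f(\sqrt qZ)^2,\qquad \hat q(q)=\mathbb E|\nabla f(\sqrt qZ)|^2 .
$$

**Definition 2.1 ($k$-local normalizer).** A $k$-local normalizer has the form $\phi(h)_i=f(h_{I_i})$. Each *window* $I_i$ is an ordered tuple of $k$ distinct indices. The number of windows containing any one index is bounded independently of $d$. The function $f$ depends on neither $d$ nor the layer, and satisfies:

1. *Regularity.* It is bounded, Lipschitz, and $C^1$ outside a closed null set.
2. *Centering.* It has mean zero on every sphere about the origin. Every odd function qualifies.
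3. *Nondegeneracy.* $\liminf_{q\to\infty}\tilde q(q)>0$.

DyT and Derf are 1-local. Our main example, $\mathrm{RMS}_k$, splits $h$ into $d/k$ groups and applies RMSNorm (Zhang and Sennrich, 2019) to each:

$$
\Phi(y)=\frac{\sqrt k\,y}{\sqrt{\varepsilon+|y|^2}},\qquad y\in\mathbb R^k,\quad \varepsilon>0 .
$$

Throughout, $k$ is fixed and divides $d$.

### 2.3 Averaged Partial Jacobian Norm

The APJN from block $b$ to block $B$ is

$$
\mathscr J_d^{B,b}=\frac1{nd}\,\mathbb E\Big\|\frac{\partial h^{2B}}{\partial h^{2b}}\Big\|_F^2 .
$$

Jacobians are computed by the chain rule with $\mathrm{ReLU}'(0)=0$. Each $h_s^l$ has a density, so the exceptional set of $f$ is almost surely avoided. We write $\underline{\mathscr J}(B)$ and $\overline{\mathscr J}(B)$ for the lower and upper limits of $\mathscr J_d^{B,0}$ as $d\to\infty$, and $\mathscr J(B)$ when they agree.

A normalizer is *uniformly critical* if $\mathscr J_d^{B,0}\le CB^C$ for all $B\ge1$ and all $d\ge d_0$. Unless stated otherwise, the positive constants $c,C,d_0$ may depend on the normalizer, $n$, $\Sigma$ and the weight scales. They never depend on width or depth.

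## 3 Theory of Signal Propagation

### 3.1 One or Two Coordinates

**Result 3.1 (Superpolynomial growth).** For every $k$-local normalizer, every input and all large $B$,

$$
\log\underline{\mathscr J}(B)\ge\begin{cases}c\sqrt B,&k=1,\\ c\log^2B,&k=2.\end{cases}
$$

For $\mathrm{RMS}_1$ and $\mathrm{RMS}_2$, $\log\overline{\mathscr J}(B)$ has upper bounds of the same orders on every input. For $\mathrm{RMS}_2$ and $n=1$, $\log\mathscr J(B)\sim\frac14\log^2B$.

### 3.2 Three or More Coordinates

For $k\ge3$, let

$$
\chi_k=\frac{k-1}{k-2}.
$$

**Result 3.2 (Optimality and uniqueness of RMSNorm).** Let $k\ge3$.

(a) For $n=1$, every $k$-local normalizer satisfies $\mathscr J(B)\ge cB^{\chi_k}$. The same bound holds for $\underline{\mathscr J}(B)$ on $n$ identical tokens.

(b) For $n=1$, $\mathrm{RMS}_k$ satisfies $\mathscr J(B)\le CB^{\chi_k}$.

(c) If $\liminf_B B^{-\chi_k}\mathscr J(B)<\infty$ for $n=1$, then there are vectors $w_q\in\mathbb R^k$ such that

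$$
\mathbb E\Big(f(\sqrt qZ)-w_q\cdot\frac Z{|Z|}\Big)^2\longrightarrow0\qquad(q\to\infty).
$$

(d) If $\tilde q(q)$ converges as $q\to\infty$, then $\underline{\mathscr J}(B)\ge B^{\zeta\chi_k-o(1)}$ on every input.

Definition 2.1 assumes neither scale invariance nor division by a norm. By part (c), both emerge at large variance in any optimal normalizer. The optimal exponents for $k=3,4,8$ are $2$, $3/2$ and $7/6$. They tend to $1$, the single-token exponent of full LayerNorm.

An infinite-width calculation does not control arbitrarily deep networks of fixed width, since rare trajectories near the origin could dominate the APJN. The next result rules this out.

**Result 3.3 (Criticality at finite width and all depths).** Use $\mathrm{RMS}_k$ with $k\ge3$. There is a constant $C_\beta$, depending only on $\beta$, with the following property. Set

$$
\Lambda=\chi_k\Big(1+C_\beta\frac{a'}a\Big)\quad\text{if }n\ge2,\qquad \Lambda=\chi_k\quad\text{if }n=1 .
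$$

For every input and every $\delta>0$, there are $C$ and $d_0$ such that

$$
\mathscr J_d^{B,b}\le C\,B^{\delta}\Big(\frac B{b+1}\Big)^{\Lambda}\qquad\text{for all }d\ge d_0\text{ and }0\le b<B .
$$

Results 3.1 and 3.3 give the threshold: **a uniformly critical $k$-local normalizer exists if and only if $k\ge3$.** When $n=1$, or when $a'=0$ so that the tokens decouple, Result 3.2(a) shows that no $k$-local normalizer admits a smaller $\Lambda$.

**Role of depth-dependent tuning.** One can leave our class by using $\tanh(\alpha h/\sqrt{l+1})$ in layer $l$. Its squared Lipschitz constant is $O(1/l)$, so Lemma A.1 gives a power law. However, the exponent of such a schedule diverges with the weight scale.

**Result 3.4 (Schedules are not robust to the weight scale).** Let layer $l$ use its own $k$-local normalizer $f_l$, with $k\le2$. Suppose that $|f_l|\le F$ and that $\tilde q_l(q)\ge m>0$ for $q\ge l+1$. If $\min_s\Sigma_{ss}\ge2$ and $am\ge2$, then

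$$
\liminf_{B\to\infty}\frac{\log\underline{\mathscr J}(B)}{\log B}\ge\begin{cases}c\sqrt{\zeta a},&k=1,\\ c\,\zeta\log(am/2),&k=2,\end{cases}
$$

where $c$ depends only on $F$ and $m$.

In contrast, $\Lambda$ is unchanged when $a$ and $a'$ are multiplied by a common factor.

## 4 Conclusion

Power-law gradient growth does not require a reduction across the feature vector. Within the class of Definition 2.1, it requires exactly three coordinates. Grouped RMSNorm achieves it at all depths once the width is large, and it has the optimal single-token exponent.

**Limitations.** The results concern initialization with one attention head, and we report no training experiments. The lower bounds take the width to infinity first and do not cover unbounded normalizers. For several tokens with attention, the optimal exponent is bounded but not determined. The width $d_0$ is not explicit and may depend on $n$ and $\varepsilon$.

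# Appendix

Appendix A describes the tangent dynamics and its wide limit. Appendix B proves Results 3.1, 3.2 and 3.4. Appendix C proves Result 3.3.

## A Tangent Propagation

### A.1 Exact Representation

Let $v^0\in\mathbb R^{nd}$ be an independent standard Gaussian vector, and put $v^l=(\partial h^l/\partial h^0)v^0$. A dot denotes differentiation along $v^0$. Write $e_s=|\dot x_s|/\sqrt d$.

Let $\mathcal F_l$ be generated by $h^0$, $v^0$ and the weights of the layers below $l$. Let $\mathcal G_l$ also contain all weights of layer $l$ except its output matrix $W\in\{W_O,W_2\}$.

Layer $l$ adds $(Wu_s,W\dot u_s)$ to $(h_s,v_s)$, where $u_s$ and $\dot u_s$ are $\mathcal G_l$-measurable. Given $\mathcal G_l$, the $d$ coordinate pairs of this increment are therefore independent $\mathcal N(0,S_s^l)$, with $S_s^l=\mathrm{Var}(W_{11})\,\mathrm{Gram}(u_s,\dot u_s)$. Define

$$
\begin{pmatrix}q_s^l&\kappa_s^l\\ \kappa_s^l&r_s^l\end{pmatrix}=\begin{pmatrix}\Sigma_{ss}&0\\0&1\end{pmatrix}+\sum_{j<l}S_s^j .\tag{A.1}
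$$

Orthogonality of martingale increments gives $\mathscr J_d^{B,0}=n^{-1}\sum_s\mathbb E\,r_s^{2B}$.

**Lemma A.1.** Suppose $|\phi|^2\le F^2d$. For $p\ge1$ and large $d$, conditionally on $\mathcal F_l$,

$$
\sum_s\|r_s^{l+1}-r_s^l\|_p\le Ca_l\sum_se_s^2 ,
$$

where $C$ depends only on $p$ and $\beta F^2$. For $p=1$, one can take $C=1$ if $l$ is odd or $n=1$.

*Proof.* In an MLP layer, $\dot u_s=\mathbf 1_{W_1x_s>0}\odot W_1\dot x_s$. The claims follow from Gaussian moment bounds and the symmetry $W_1\to-W_1$. For $n=1$, attention is linear and the claims are immediate.

In general, an attention layer has $\dot u_s=W_Vy$ with $y=\sum_t(A_{st}\dot x_t+\dot A_{st}x_t)$. Differentiating the softmax gives

$$
|y|/\sqrt d\le\sum_{t\in T_s}A_{st}\,(e_t+2F|\dot z_{st}|).
$$

By the AM–GM inequality, $A_{st}\le|T_s|^{-1}\exp(z_{st}-\bar z_s)$, where bars denote averages over $T_s$.

For fixed $x,x'$, the variable $(W_Qx)\cdot(W_Kx')/\sqrt d$ has the law of $\beta|x||x'|\omega/d$, where $\mathbb Ee^{\lambda\omega}=(1-\lambda^2/d)^{-d/2}$. This is at most $e^{\lambda^2}$ when $d\ge2\lambda^2$. Hence

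$$
\|A_{st}\|_{4p}\le C/|T_s|,\qquad \|\dot z_{st}\|_{4p}\le C\beta F(e_s+e_t).
$$

Hölder's inequality gives $\big\||y|/\sqrt d\big\|_{2p}\le C(e_s+\bar e_s)$. Finally, $W_V$ is independent of $y$, and $\sum_s\bar e_s^2\le4\sum_se_s^2$. For the causal mask, the last bound is Hardy's inequality. ∎

We let $C_\beta\ge1$ be this constant for $p=F=1$. Since $e_s^2\le C|v_s|^2/d$, induction shows that all moments of $v^l_{si}$, $r_s^l$ and $q_s^l$ stay bounded as $d\to\infty$ at fixed $l$.

### A.2 A Law of Large Numbers Uniform in Depth

Let $\langle\cdot\rangle$ denote the average over the $d$ windows, or over the $d/k$ groups.

**Lemma A.2.** Let $y^0\in(\mathbb R^2)^d$ be deterministic. Suppose that, given the past and a random matrix $S^j$, the coordinates of $y^{j+1}-y^j$ are independent $\mathcal N(0,S^j)$. Put $S=\sum_{j<l}S^j$, and let $P_S$ be convolution with $\mathcal N(0,S)^{\otimes k}$. For $\psi\in C_0(\mathbb R^{2k})$ and $K<\infty$,

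$$
\mathbb E\Big[\big|\langle\psi(y^l)\rangle-\langle P_S\psi(y^0)\rangle\big|;\ \operatorname{tr}S\le K\Big]\longrightarrow0\qquad(d\to\infty),
$$

uniformly in $l$, $y^0$ and the law of the $S^j$.

*Proof.* First take $\psi(y)=e^{i\xi\cdot y}$, and put $\sigma_j=\sum_{j'<j}\xi^\top(I_k\otimes S^{j'})\xi$. Then $e^{\sigma_j/2}\langle\psi(y^j)\rangle$ is a martingale. Stop it just before the accumulated trace exceeds $K$.

Disjoint windows have conditionally independent increments, so step $j$ has conditional variance at most $C(e^{\sigma_{j+1}}-e^{\sigma_j})/d$. The total variance is at most $Ce^{K|\xi|^2}/d$, which proves the claim for this $\psi$. Fourier inversion and dominated convergence extend it to $C_c^\infty$, and uniform approximation extends it to $C_0$. ∎

### A.3 The Wide Limit

Define $\underline q_0=\min_s\Sigma_{ss}$ and

$$
\underline q_{b+1}=\underline q_b+a\inf_{q\ge\underline q_b}\tilde q(q),\qquad \overline q_b=\max_s\Sigma_{ss}+(a+a')\sum_{j\le b}\ \sup_{q\ge\underline q_j}\tilde q(q).
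$$

Let $\mathcal I_b=[\underline q_b,\overline q_b]$. By boundedness and nondegeneracy, both endpoints are of order $b+1$.

**Proposition A.3.**

(i) For $n=1$, $\mathscr J(B)=\prod_{l<2B}(1+a_l\hat q(q_l))$, where $q_0=\Sigma_{11}$ and $q_{l+1}=q_l+a_l\tilde q(q_l)$.

(ii) For every input, $\underline{\mathscr J}(B)\ge\prod_{b<B}(1+a\min_{\mathcal I_b}\hat q)$.

(iii) For $\mathrm{RMS}_k$ and every input, $\log\overline{\mathscr J}(B)\le C\sum_{b<B}\max_{q\in\mathcal I_b}(\hat q(q)+1/q)$.

*Proof.* Fix a token and a layer, and put $\rho=r-\kappa^2/q$. Apply Lemma A.2 starting from zero, with $(h^0,v^0)$ as the first increment. Along any subsequence on which (A.1) converges in law, the empirical law of the windows converges jointly to the law of

$$
X=\sqrt qZ,\qquad V=(\kappa/q)X+\sqrt\rho\,Z',
$$

where $Z'$ is an independent copy of $Z$. Since $q\ge\Sigma_{ss}>0$, the discontinuities of $\nabla f$ have measure zero under this law. Using the bounded fourth moments of $v$, we obtain

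$$
\frac1d\mathrm{Gram}(x,\dot x)=\begin{pmatrix}0&0\\0&\rho\,\hat q(q)\end{pmatrix}+\mathrm{Gram}_{L^2}\Big(f(X),\frac\kappa qX\cdot\nabla f(X)\Big)+o_P(1).\tag{A.2}
$$

If $l$ is odd or $n=1$, conditional Chebyshev gives $S_s^l=a_l\,\mathrm{Gram}(x_s,\dot x_s)/d+o_P(1)$. For $n=1$, induction then gives $\kappa^l\to0$ and the recurrences in (i). The moment bounds allow us to take expectations.

For general $n$, an attention layer increases $q_s$ by at most $a'\max_t|x_t|^2/d+o_P(1)$. By induction, the distances of $q_s^{2b}$ and $q_s^{2b+1}$ from $\mathcal I_b$ tend to zero in probability.

The Schur complement $\rho=\min_\lambda(q\lambda^2+2\kappa\lambda+r)$ does not decrease when a positive semidefinite matrix is added. Attention therefore never decreases $\rho$. By (A.2), an MLP layer gives $\rho^{l+1}\ge\rho^l(1+a\hat q(q^l))-o_P(1)$. Since $r\ge\rho$, Fatou's lemma proves (ii).

For $\mathrm{RMS}_k$ we have $|X\cdot\nabla f(X)|\le|f(X)|$ and $\tilde q\le1$. Thus (A.2) gives $e_s^2\le r_s(\hat q(q_s)+1/q_s)+o_P(1)$. The moment bounds and Lemma A.1 yield (iii). ∎

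## B Asymptotic Signal Propagation

### B.1 The Basic Inequalities

**Lemma B.1.** Suppose that $|f|\le F$ and that $\tilde q\ge m>0$ on $[Q,\infty)$, where $Q>0$.

If $k=1$, then $\hat q(q)\ge c(F,m)/\sqrt{qQ}$ for $q\ge Q$.

If $k\ge2$, then

$$
\hat q(q)\ge\mathcal A(q):=\frac{k-1}{2q}\int_0^1u^{k/2-2}\,\tilde q(uq)\,du .\tag{B.1}
$$

In particular, $\hat q(q)\ge\frac m{2q}\log(q/Q)$ for $k=2$ and $q\ge Q$.

*Proof.* For $k=1$, choose $K$ with $F^2\,\mathbb P(|Z|>K)\le m/2$. Since $f$ is odd, some $y\in(0,K\sqrt Q]$ has $f(y)^2\ge m/2$. Cauchy–Schwarz gives $\int_0^yf'^2\ge m/(2K\sqrt Q)$. On this interval, the $\mathcal N(0,q)$ density is at least $e^{-K^2/2}/\sqrt{2\pi q}$.

For $k\ge2$, the Laplacian on the unit sphere has eigenvalues $0,\,k-1,\,2k,\dots$. By centering, the spherical average of $|\nabla f(y)|^2-(k-1)f(y)^2/|y|^2$ is nonnegative at almost every radius. The density $\gamma_q$ of $\sqrt qZ$ satisfies

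$$
\int_0^1u^{k/2-2}\gamma_{uq}(y)\,du=\frac{2q}{|y|^2}\,\gamma_q(y).
$$

Hence $\mathcal A(q)=(k-1)\int f(y)^2|y|^{-2}\gamma_q(y)\,dy\le\hat q(q)$. ∎

For $\mathrm{RMS}_k$, put $R_\varepsilon=\varepsilon+|y|^2$. The derivative $D\Phi(y)$ multiplies vectors orthogonal to $y$ by $\sqrt{k/R_\varepsilon}$. It multiplies $y$ by $\sqrt k\,\varepsilon R_\varepsilon^{-3/2}$. With $y=\sqrt qZ$, therefore,

$$
\tilde q=1-\mathbb E\frac\varepsilon{R_\varepsilon},\qquad \hat q=\mathbb E\Big[\frac{k-1}{R_\varepsilon}+\frac{\varepsilon^2}{R_\varepsilon^3}\Big].
$$

For $k\ge3$, the last integrand is at most $(k-1)/|y|^2$, and $\mathbb E|Z|^{-2}=1/(k-2)$. For $k=2$, the variable $|Z|^2/2$ is exponential. It follows that, as $q\to\infty$,

$$
\hat q=O(q^{-1/2})\ \ (k=1),\qquad \hat q=\frac{\log q+O(1)}{2q}\ \ (k=2),\qquad \hat q\le\frac{\chi_k}q,\ \ 1-\tilde q\le\frac\varepsilon q\ \ (k\ge3).\tag{B.2}
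$$

### B.2 Proofs of Results 3.1 and 3.4

For large $b$, Lemma B.1 gives $\min_{\mathcal I_b}\hat q\ge c/\sqrt b$ when $k=1$, and $\min_{\mathcal I_b}\hat q\ge c(\log b)/b$ when $k=2$. Proposition A.3(ii) then gives the lower bounds of Result 3.1. The upper bounds follow from (B.2) and Proposition A.3(iii).

For $\mathrm{RMS}_2$ and $n=1$, we have $q_{2b}\sim(a+a')b$. Hence $\log\mathscr J(B)\sim\sum_{1\le b<B}(\log b)/(2b)\sim\frac14\log^2B$.

For Result 3.4, the proof of Proposition A.3(ii) applies with

$$
\mathcal I_b=\big[\,2+amb,\ \max_s\Sigma_{ss}+(a+a')F^2(b+1)\,\big].
$$

The induction for the lower endpoint closes because $2+amb\ge2b+2$. Apply Lemma B.1 to $f_{2b+1}$ with $Q=2b+2$, and sum over $b$. ∎

### B.3 Proof of Result 3.2

**(a)** Differentiating the Gaussian density gives $|\tilde q'(q)|\le C/q$. Hence $\mathcal A\le C/q$ and $|(\mathcal A/\tilde q)'|\le C/q^2$ on $[q_0,\infty)$. Since $q_l\asymp l+1$ and $q_{l+1}-q_l=a_l\tilde q(q_l)$,

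$$
\sum_{l<L}\log(1+a_l\mathcal A(q_l))=\int_{q_0}^{q_L}\frac{\mathcal A(q)}{\tilde q(q)}\,dq+O(1).\tag{B.3}
$$

Put $\ell(t)=\log\tilde q(q_0e^t)$ and $T=\log(q_L/q_0)$. There is a $K$ with $|\ell|\le K$ on $[0,\infty)$. Let $\tau$ be exponential with rate $k/2-1$. By (B.1), the integral in (B.3) equals

$$
\chi_k\,\mathbb E\int_0^Te^{\ell(t-\tau)-\ell(t)}\,dt .
$$

If $\tau\le T$, restrict the inner integral to $[\tau,T]$ and use $e^x\ge1+x$. It is then at least

$$
T-\tau+\int_0^\tau\ell-\int_{T-\tau}^T\ell\ \ge\ T-(1+2K)\tau .
$$

The final bound also holds for $\tau>T$, when it is negative. Thus (B.3) is at least $\chi_k\log B-C$, and Proposition A.3(i) proves the claim for $n=1$.

The subspace of identical tokens is invariant, and the network acts on it as the single-token network. Restricting the Jacobian to this subspace shows that the APJN is at least $1/n$ times its single-token value.

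**(b)** By (B.2), $q_{2b}=(a+a')b+O(\log(b+2))$. Therefore $\log\mathscr J(B)\le\sum_{b<B}\chi_k(a+a')/q_{2b}\le\chi_k\log B+C$.

**(c)** Put $\mathcal E=\hat q-\mathcal A\ge0$. Both $\mathcal A$ and $\mathcal E$ are bounded. The hypothesis and the lower bound on (B.3) therefore imply $\sum_{l\text{ odd}}\mathcal E(q_l)<\infty$.

By the proof of Lemma B.1, $\mathcal E(q)$ is the integral of a fixed nonnegative radial function against $\gamma_q$. Hence $\mathcal E(q)\le2^{k/2}\mathcal E(q')$ for $q'\in[q,2q]$. For large $q$, this interval contains $q_l$ for at least $cq$ odd indices. It follows that $q\,\mathcal E(q)\to0$.

Write $f(\sqrt qz)=w_q(|z|)\cdot z/|z|+g_q(z)$, where $g_q$ collects the spherical harmonics of degree at least two. The spherical eigenvalues give

$$
q\,\mathcal E(q)\ge\mathbb E\Big[\frac{|w_q'(|Z|)|^2}k+(k+1)\frac{g_q(Z)^2}{|Z|^2}\Big].
$$

Thus $f(\sqrt qz)-w_q(1)\cdot z/|z|$ tends to zero in $L^2$ on every fixed annulus. This difference is uniformly bounded, so it also tends to zero in Gaussian $L^2$.

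**(d)** If $\tilde q\to\tilde q_\infty$, then $q\mathcal A(q)\to\chi_k\tilde q_\infty$ and $\overline q_b\sim(a+a')\tilde q_\infty b$. Apply Proposition A.3(ii). ∎

## C Signal Propagation at Finite Width

We now use $\mathrm{RMS}_k$ with $k\ge3$, and $d$ is always sufficiently large. The proof first controls an occupation cost for groups near the origin. It then bounds the tangent after discounting by this cost, and finally removes the discount.

Let $G=d/k$. For one token, write $h_g,v_g\in\mathbb R^k$ for its groups, and put

$$
R_g=1+|h_g|^2,\qquad \theta=\frac{|\phi(h)|^2}d=\Big\langle\frac{|h_g|^2}{\varepsilon+|h_g|^2}\Big\rangle .
$$

Given $\mathcal G_l$, the groups receive independent $\mathcal N(0,\tau I_k)$ increments, where $\tau=q^{l+1}-q^l$. Let $P_\tau$ denote the corresponding convolution.

At an MLP layer, $\tau=a\theta\eta$, where $\eta$ is independent of $\mathcal F_l$ and is an average of $4d$ independent copies of $2\,\mathrm{ReLU}(Z_1)^2$. These have mean $1$ and second moment $6$. Hence $\mathbb E|\eta-1|\le2/\sqrt d$, and Chernoff's bound gives $\mathbb P(\eta<1/2)\le e^{-d/12}$.

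### C.1 Occupation of the Origin

Define

$$
\varphi_l(h_g)=\frac1{R_g}\min\Big\{1,\ \frac1G\Big(\frac l{R_g}\Big)^{1/3}\Big\},\qquad U_l=\sum_{s,g}\varphi_l(h^l_{s,g}).
$$

**Lemma C.1.** There are $\mu_0>0$ and $C$ such that $\mathbb E\exp(\mu_0\sum_{l<L}U_l)\le CL^C$ for all $L\ge1$.

*Proof.* By Hölder's inequality, it suffices to treat the contribution of one token, which we also call $U_l$.

**1. A superharmonic product.** Let $\Gamma(y)=|y|^{-2/3}$. Since $k\ge3$, for every $t>0$ we have

$$
\Delta(t+|y|^2)^{-1/3}\le-\tfrac29(t+|y|^2)^{-4/3}.
$$

Use the heat equation and Jensen's inequality, then let $t\downarrow0$. This gives

$$
\Gamma(y)-P_\tau\Gamma(y)\ge\frac19\int_0^\tau(|y|^2+ku)^{-4/3}du\ge c\,\Gamma(y)\min\{1,\tau/|y|^2\}.\tag{C.1}
$$

Put $\Omega_t(h)=\prod_g(1+t^{1/3}\Gamma(h_g)/G)\ge1$. By (C.1) and conditional independence, $\Omega_t(h^l)$ is a supermartingale for fixed $t$. Also $\mathbb E\,\Omega_t(h^0)\le\exp(Ct^{1/3})$.

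**2. The gain at an MLP layer.** Let $l$ be odd, and put

$$
\pi_g=\frac{(l+2)^{1/3}\Gamma(h_g^l)}{G+(l+2)^{1/3}\Gamma(h_g^l)},\qquad D=\sum_g\frac{\pi_g}{R_g}.
$$

Then $U_l/2\le D\le d$. We claim that $\sum_g\pi_g\min\{1,\theta/|h_g|^2\}\ge cD$.

This is immediate if $\theta\ge1/4$. Otherwise, Markov's inequality shows that at least half of the groups satisfy $|h_g|^2\le4\varepsilon\theta$. These groups have the largest $\pi_g$, so they carry at least half of $\sum_g\pi_g$. The claim follows.

Consequently, for some $c_1\in(0,1/24]$, on the event $\eta\ge1/2$,

$$
\mathbb E[\Omega_{l+2}(h^{l+1})\mid\mathcal G_l]\le e^{-2c_1D}\,\Omega_{l+2}(h^l).
$$

We have $(1-p)y^2+p\le y$ whenever $2p\le y\le1$. Take $p=\mathbb P(\eta<1/2)$ and $y=e^{-c_1D}$, and use the supermartingale property at the next attention layer. This yields

$$
\mathbb E[\Omega_{l+2}(h^{l+2})\mid\mathcal F_l]\le e^{-c_1D}\,\Omega_{l+2}(h^l).
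$$

**3. Advancing time.** Differentiation in $t$ gives $\Omega_{l+2}(h^l)\le\Omega_l(h^l)\exp(l^{-1}\sum_g\pi_g)$. Groups with $R_g\le c_1l/2$ contribute at most $c_1D/2$ to this exponent. For $l\ge4/c_1$, every other group has $\pi_g\le C/G$. Thus

$$
\mathbb E[\Omega_{l+2}(h^{l+2})\mid\mathcal F_l]\le\Omega_l(h^l)\exp(-c_1U_l/4+C/l).
$$

The finitely many earlier terms satisfy $U_l\le l^{1/3}$. Iterating and using $\Omega\ge1$, we obtain

$$
\mathbb E\exp\Big(\frac{c_1}4\sum_{l<L,\ l\text{ odd}}U_l\Big)\le CL^C .\tag{C.2}
$$

**4. Even layers.** With $R(y)=1+|y|^2$, we have $P_\tau R^{-4/3}\le CR^{-4/3}$ uniformly in $\tau$. This is clear for $|y|\le1$. For $|y|>1$, only the ball $|y'|\le|y|/2$ needs attention. There the Gaussian density is at most $C|y|^{-k}$, and $|y'|^{-8/3}$ has integral $C|y|^{k-8/3}$.

For $l\ge1$ we have $\varphi_{l+1}(y')\le2\varphi_l(y)\max\{1,(R(y)/R(y'))^{4/3}\}$, so $P_\tau\varphi_{l+1}\le C\varphi_l$. Since $\varphi_{l+1}\le1$, conditional independence gives

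$$
\mathbb E[e^{2\mu U_{l+1}}\mid\mathcal F_l]\le e^{C\mu U_l}\qquad(0<\mu\le1/2).
$$

Hence $\mathbb E\exp\sum_{l<L,\ l\text{ odd}}(2\mu U_{l+1}-C\mu U_l)\le1$. For small $\mu$, Cauchy–Schwarz and (C.2) finish the proof. ∎

### C.2 A First Bound on the Tangent

Put

$$
N_l=\Big(\frac1{nd}\sum_{s,i}(v_{si}^l)^{10}\Big)^{1/5}\ \ge\ \frac{|v^l|^2}{nd}.
$$

For $\nu\in(0,1]$, call a group *near* if $R_g\le\nu^{15}l$, and *far* otherwise. Split $e_s^2=k^{-1}\langle|D\Phi(h_g)v_g|^2\rangle$ accordingly.

**Lemma C.2.** If $G\ge\nu^{-5/4}$ and $l\ge1$, then

$$
e^2_{s,\mathrm{near}}\le C\nu(U_l+1/l)N_l,\qquad e^2_{s,\mathrm{far}}\le C\nu^{-15}N_l/l,\qquad 1-\theta\le C(U_l+1/l),
$$

with $C$ independent of $\nu$.

*Proof.* For $z_g\ge0$, splitting at $z_g=1$ gives $(\sum z_g^{5/4})^{4/5}\le1+\sum\min\{z_g,z_g^{5/4}\}$. Apply this to $z_g=l/(\nu G^{4/5}R_g)$ over the near groups. For these groups $(l/R_g)^{1/4}\le\nu^{5/4}(l/R_g)^{1/3}$, so

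$$
\langle R_g^{-5/4}\mathbf 1_{\mathrm{near}}\rangle^{4/5}\le\nu(U_l+1/l).
$$

The first two claims follow from $\|D\Phi(h_g)\|^2\le C/R_g$ and Hölder's inequality. For the third, use $1-\theta\le C\langle R_g^{-1}\rangle$ and take $\nu=1$. ∎

For a real number $v$ and a symmetric random variable $\xi$, we use the Bonami-type inequality $\|v+\xi\|_{10}^2\le v^2+9\|\xi\|_{10}^2$. It follows by expanding the tenth power, since $\binom{10}{2j}\le9^j\binom5j$. Together with Lemma A.1 and Minkowski's inequality, it gives

$$
\mathbb E[N_{l+1}^5\mid\mathcal F_l]^{1/5}\le N_l+Ca_l\sum_se_s^2 .\tag{C.3}
$$

Taking $\nu$ small in Lemma C.2, we find for every $\mu>0$ a constant $K_\mu$ such that

$$
\mathbb E[N_{l+1}^5\mid\mathcal F_l]\le N_l^5\exp(\mu U_l+K_\mu/l)\qquad(l\ge1).\tag{C.4}
$$

Also $e_s^2\le CN_l$, so any fixed number of layers costs only a constant factor in (C.3).

### C.3 The Exponent

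Let $P_y^\perp$ be the orthogonal projection onto $y^\perp$.

**Lemma C.3.** Let the $k$ pairs $(X_i,V_i)$ be independent centered Gaussians, with variances $q>0$ and $r$ and covariance $\kappa$. For all $y,w\in\mathbb R^k$ and $\vartheta>0$,

$$
\mathbb E\frac{|P^\perp_{y+X}(w+V)|^2}{|y+X|^2}\le\frac{(1+\vartheta)\chi_kr+(1+1/\vartheta)|w|^2}q .
$$

*Proof.* Writing $|z|^{-2}=\int_0^\infty e^{-t|z|^2}dt$ gives

$$
I:=\mathbb E|y+X|^{-2}=\frac1{2q}\int_0^1(1-u)^{k/2-2}e^{-u|y|^2/(2q)}\,du\le\frac1{(k-2)q}.
$$

For $k\ge4$, this formula gives $|y|^2I\le1$. For $k=3$, the two factors are monotone in opposite directions, so Chebyshev's integral inequality gives $|y|^2I\le2$. In both cases $|y|^2I\le\chi_k$.

Write $V=(\kappa/q)X+\sqrt\rho Z'$, with $\rho=r-\kappa^2/q$. Since $P^\perp_{y+X}X=-P^\perp_{y+X}y$,

$$
\mathbb E\frac{|P^\perp_{y+X}V|^2}{|y+X|^2}\le\Big((k-1)\rho+\frac{\kappa^2}{q^2}|y|^2\Big)I\le\frac{\chi_kr}q .
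$$

Young's inequality handles $w$. ∎

**Lemma C.4.** Fix $\mu,\delta>0$, and put $\Pi_l=\exp(-\mu\sum_{l_0\le j<l}U_j)$. There is a constant $C$ with the following property. For every integer $H\ge2$, once $d$ and $l_0$ are sufficiently large,

$$
\mathbb E[\Pi_lN_l\mid\mathcal F_{l_0}]\le CH^{\Lambda+\delta}N_{l_0}\qquad(l_0\le l\le Hl_0).
$$

*Proof.* Condition on $\mathcal F_{l_0}$, and rescale the tangent so that $N_{l_0}=1$. All estimates below are uniform in the state at $l_0$.

Set $a_j^*=a_j$ if $j$ is odd or $n=1$, and $a_j^*=C_\beta a'$ otherwise. Write $q_s'=q_s^l-q_s^{l_0}$ and $r_s'=r_s^l-r_s^{l_0}$. Define

$$
m_l=\mathbb E\sum_{l_0\le j<l}a_j^*\,\Pi_{j+1}\sum_s(e_s^j)^2 .
$$

The discount $\Pi_{j+1}$ is $\mathcal F_j$-measurable and nonincreasing. Lemma A.1 and (C.3) therefore give

$$
\mathbb E\,\Pi_l\sum_sr_s'\le m_l,\qquad \mathbb E\,\Pi_lN_l\le1+Cm_l .\tag{C.5}
$$

**1. Near groups.** Let $M_l=\max_{l_0\le j\le l}N_j\Pi_j^{1/5}$. By (C.4) and the maximal inequality for nonnegative supermartingales,

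$$
\mathbb P(M_l>x)\le(el/l_0)^{K_\mu}x^{-5}.
$$

Moreover $\Pi_{j+1}N_j\le\Pi_{j+1}^{4/5}M_l$ for $j\le l$, and telescoping gives $\sum_j\Pi_{j+1}^{4/5}U_j\le5/(4\mu)$.

By Lemma C.2, there is thus an increasing function $\mathcal C$, independent of $\nu$, $d$ and $l_0$, such that the near groups contribute at most $\nu\,\mathcal C(l/l_0)$ to $m_l$. Taking $\nu=1$ and enlarging $\mathcal C$ to include the far groups, we also get $m_l\le\mathcal C(l/l_0)$. From now on, fix $\nu$ with $\nu\,\mathcal C(H)\le1$.

**2. Far groups.** Fix $\vartheta\in(0,1/4)$. Put $\bar a=a$ if $n\ge2$, and $\bar a=a+a'$ if $n=1$. We claim that, uniformly for $l_0/\vartheta\le l\le Hl_0$, as $d,l_0\to\infty$,

$$
l\,\mathbb E\,\Pi_le^2_{s,\mathrm{far}}\le\frac{2(1+\vartheta)\chi_k}{(1-2\vartheta)\bar a}\,\mathbb E\,\Pi_lr_s'+C_\vartheta+o(1),\tag{C.6}
$$

where $C_\vartheta$ is independent of $H$ and $\nu$.

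We have $l\,\Pi_le^2_{s,\mathrm{far}}\le C_\nu\Pi_l^{4/5}M_l$, and $M_l$ is bounded in $L^2$. It therefore suffices to prove the corresponding inequality for $l\,e^2_{s,\mathrm{far}}$, up to $o_P(1)$, on each event $\{\Pi_l\ge\iota\}$ with $\iota>0$ fixed.

On such an event, $N_l$ and $r_s'$ are tight by Step 1 and (C.5). The variable $q_s'/l$ is tight because its mean is bounded. Lemma C.2 also gives $\sum_{l_0\le j<l}(1-\theta_j)=O(1)$ on this event.

The MLP increments of $q_s$ are $a\theta_j\eta_j$. For $n=1$, the attention increments are $a'\theta_j\eta_j$, with $\eta_j$ a chi-square variable with $d$ degrees of freedom divided by $d$. Since $\theta\eta\ge1-(1-\theta)-|1-\eta|$, we get $q_s'\ge\bar a(l-l_0)/2-o_P(l)$. Outside an event of vanishing probability, therefore,

$$
q_s'/l\ge(1-2\vartheta)\bar a/2 .\tag{C.7}
$$

Consider the continuous function

$$
\psi(y,w)=|P_y^\perp w|^2\min\{|y|^{-2},\,4\nu^{-30}|y|^2\}.
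$$

For large $l$, far groups satisfy $|h_g|^2\ge\nu^{15}l/2$. The formula for $D\Phi$ in Appendix B.1 then gives

$$
l\,e^2_{s,\mathrm{far}}\le\langle\psi(h_g/\sqrt l,\,v_g)\rangle+C_\nu N_l/l^2 .
$$

Cut off $\psi$ continuously between $|w|=K$ and $|w|=2K$. This produces a smaller function in $C_0$ and changes the average by at most $C_\nu N_l^5/K^8$.

Apply Lemma A.2 to $(h/\sqrt l,v)$, started at $l_0$. Bound the resulting Gaussian convolution by Lemma C.3, and then let $K\to\infty$. We obtain

$$
l\,e^2_{s,\mathrm{far}}\le\frac{(1+\vartheta)\chi_kr_s'+(1+1/\vartheta)\langle|v_g^{l_0}|^2\rangle}{q_s'/l}+o_P(1).
$$

Since $\langle|v_g^{l_0}|^2\rangle\le C$, this and (C.7) prove (C.6).

**3. Summation.** Choose $\vartheta$, independently of $H$, so that $\Lambda(1+\vartheta)/(1-2\vartheta)\le\Lambda+\delta$. Use Step 1 for the layers below $l_0/\vartheta$ and for all near groups. Use (C.5) and (C.6) for the rest. This gives

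$$
m_l\le C+\sum_{l_0/\vartheta\le j<l}\frac{2(1+\vartheta)\chi_ka_j^*}{(1-2\vartheta)\,\bar a\,j}\,(m_j+C),
$$

with $C$ independent of $H$. The two-periodic sequence $2\chi_ka_j^*/\bar a$ has mean $\Lambda$. The discrete Gronwall inequality yields $m_l\le CH^{\Lambda+\delta}$, and (C.5) finishes the proof. ∎

### C.4 Proof of Result 3.3

Start the standard Gaussian tangent at layer $2b$. The estimates above are unchanged, and $\mathscr J_d^{B,b}\le\mathbb EN_L$. Put $\mathcal U=\sum_{l<L}U_l$.

By (C.4) with $\mu=\mu_0$, Lemma C.1 and Hölder's inequality,

$$
\mathbb EN_L^2\le\big(\mathbb EN_L^5e^{-\mu_0\mathcal U}\big)^{2/5}\big(\mathbb Ee^{2\mu_0\mathcal U/3}\big)^{3/5}\le CL^C .
$$

Lemma C.1 also gives $\mathbb P(\mathcal U>K\log L)\le CL^{C-\mu_0K}$. By Cauchy–Schwarz, we can fix $K$ so that

$$
\mathbb E[N_L;\ \mathcal U>K\log L]\le C .
$$

Apply Lemma C.4 with $\mu=\delta/K$, and choose $H$ so large that its constant is at most $H^\delta$. Let $l_*$ be the resulting threshold for $l_0$. Iterate the lemma over consecutive intervals of ratio $H$, starting at $\max\{2b,l_*\}$. The layers before $l_*$ and the last incomplete interval cost a constant factor. Thus

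$$
\mathbb E\,N_Le^{-\mu\mathcal U}\le C\Big(\frac B{b+1}\Big)^{\Lambda+2\delta}.
$$

On the event $\mathcal U\le K\log L$, we have $e^{\mu\mathcal U}\le L^\delta$. Adding the contributions of the two events gives

$$
\mathscr J_d^{B,b}\le CB^{3\delta}\Big(\frac B{b+1}\Big)^{\Lambda}.
$$

Only finitely many lower bounds were imposed on $d$, and none depends on $B$ or $b$. Replacing $\delta$ by $\delta/3$ completes the proof. ∎
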